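\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I^*}
\newcommand{\cT}{\mathcal T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\begin{document}
\title{Non-degenerate optimal potentials on dumbbells\\ \&\\ Bilinear optimal controls that visit arbitrarily many turnpikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximisation of $\int_\Omega y(T,x)\,dx$ for the Dirichlet problem $\partial_ty-\Delta y=\cV y$, under the constraints $0\le \cV\le1$ and $\int_\Omega\cV(t,\cdot)=V_0$. Let $\cI$ be the set of admissible static potentials that minimise the first eigenvalue of $-\Delta-V$. Under regularity and non-degeneracy assumptions on $\cI$, Mazari and Ruiz-Balet proved that optimal controls satisfy $\int_0^T\dist_{L^1}(\cV_T^*(t),\cI)^2dt\le M$ uniformly in $T$. We show that these assumptions imply no exponential turnpike estimate, nor any other pointwise decay away from $t=0$ and $t=T$.

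For all $d\ge2$ and $N\ge2$ we construct a smooth dumbbell in $\R^d$ and a volume $V_0$ that satisfy the assumptions, and for which every optimal control with a large horizon follows $N$ different elements of $\cI$ in turn. The fractions of the horizon spent near each of them can be prescribed up to an error $\eta$. This holds for all bounded non-negative initial data whose component along the second Dirichlet eigenfunction is at least $\eta$ times their $L^2$ norm. The number $\eta>0$ is arbitrarily small, and the domain depends on it.
\end{abstract}

\section{Introduction}
\subsection{General setting and structure of the article}

The purpose of this article is to decide whether the \emph{integral turnpike property} obtained in \cite{MRB} for a bilinear control problem can be strengthened, under the same assumptions, to a pointwise one. We show by an example that it cannot. We first describe the context.

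\paragraph{Integral and exponential turnpikes}
An optimal control with a long horizon $T$ is expected to stay near a solution of a static problem. The exponential form of this principle bounds the distance at time $t$ by $C(e^{-ct}+e^{-c(T-t)})$, so that transients occur only at the two ends of the time interval. It holds locally for many problems with a non-degenerate steady state \cite{TZ,TZZ}; see the survey \cite{Survey}.

For the maximisation of the final mass in a bilinear heat equation, Mazari and Ruiz-Balet \cite{MRB} ask whether optimal controls are close to a static control for most of the time. Assuming non-degeneracy, they prove a quantitative eigenvalue inequality and deduce an integral bound on the distance to the \emph{set} of optimal potentials. This bound does not say when the transients occur, or whether a single element of the set is followed. In our example arbitrarily many transients occur inside the time interval, and no static control is followed for more than a small fraction of the time.

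\paragraph{Competing turnpikes}
The behaviour of optimal trajectories in the presence of several optimal steady states is one of the questions raised in \cite{Survey}. For ordinary differential equations, the competition between two turnpikes is studied numerically in \cite[Appendix A]{Trelat}, and trajectories passing near two equilibria appear in \cite[Section 5]{SZ}. An asymptotic analysis of extremals that visit several saddles of a reduced model is given in \cite{Miller}. As for the phase transitions of \cite{CP}, the layers are positioned by exponentially small interactions.

Our proof ends with a planar phase portrait of this familiar kind. The difficulty is to find it inside the problem of \cite{MRB}, where the equation and the criterion are imposed and only the domain and the volume can be designed. We must also show that it governs \emph{all} global maximisers, uniformly in $T$, although the controls are discontinuous and the relevant quantities are exponentially small in $T$.

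\paragraph{Optimal potentials on dumbbells}
The static problem is the composite membrane problem. Symmetry breaking on dumbbells, which gives a pair of mirror optimisers, was proved in \cite{CGIKO}. Coercivity of the shape Hessian is known in the disc \cite{Mazari} and for volumes close to that of the domain \cite{CMP}. We need many optimisers that are not mirror images of one another, all of them coercive. We obtain them by prescribing the distribution function of the first eigenfunction of each half of the dumbbell. The halves are nodal domains of explicit perturbations of a one-dimensional solution, a device borrowed from \cite{GG}.

\paragraph{Structure of the article}
\begin{itemize}
\item Subsection \ref{Su:Main} states the results: Theorem \ref{Th:Static} for the static problem and Theorem \ref{Th:Dyn} for the control problem.
\item Section \ref{Se:Static} constructs the domain and proves Theorem \ref{Th:Static}.
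\item Section \ref{Se:Dyn} proves Theorem \ref{Th:Dyn}.
\item The Appendix contains the construction of the two halves and two technical lemmas.
\end{itemize}

\subsection{Presentation of the problems and main results}\label{Su:Main}

Throughout, we fix integers $d\ge2$ and $N\ge2$ and real numbers
\begin{equation}\label{Data}
\begin{gathered}
1>m_1>\dots>m_N>0,\qquad 0=\theta_0<\theta_1<\dots<\theta_N=1,\\
0<\eta<\tfrac13\min_j(\theta_j-\theta_{j-1}).
\end{gathered}
\end{equation}

\subsubsection{The spectral optimisation problem \& its optimal potentials}

\paragraph{The optimisation problem}
Let $\Omega\subset\R^d$ be a smooth bounded domain and $0<V_0<|\Omega|$. Write $\lambda(V)$ for the first Dirichlet eigenvalue of $-\Delta-V$, and $u_V$ for its positive $L^2$-normalised eigenfunction. We denote by $\cI$ the set of solutions of
\begin{equation}\tag{$\mathbf P_\lambda$}
\boxed{\min_{V\in\cM}\lambda(V),\qquad \cM:=\Big\{0\le V\le1,\ \int_\Omega V=V_0\Big\}.}
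\end{equation}
Its elements are characteristic functions of sets, called optimal sets.

\paragraph{Assumptions on the domain}
The assumptions of \cite{MRB} are the following.
\begin{itemize}
\item[$(\mathbf A_1)$] The optimal sets have $\mathcal C^3$ boundaries, with uniformly bounded perimeters and mean curvatures.
\item[$(\mathbf A_2)$] Each optimal set $E^*$ is a critical shape of $E\mapsto\lambda(\mathds 1_E)-\Lambda|E|$ for some multiplier $\Lambda$. The second shape derivative of this Lagrangian along a vector field $\Phi$ is at least $c\|\Phi\cdot\nu\|^2_{L^2(\partial E^*)}$, with $c>0$ independent of $E^*$ and $\Phi$.
\end{itemize}
As in \cite{MRB}, the fields $\Phi$ in $(\mathbf A_2)$ are not required to preserve the volume.

\paragraph{Statement of the result}
Write $x=(x',x_d)$. Symmetry and parity refer to the reflection $x_d\mapsto-x_d$. The \emph{imbalance} of $V\in\cM$ is
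\[
m(V):=\frac{\int V\operatorname{sign}(x_d)}{\int V}\in[-1,1].
\]

\begin{theorem}\label{Th:Static}
There exist a bounded symmetric $\mathcal C^\infty$ domain $\Omega\subset\R^d$, homeomorphic to a ball, and $V_0\in(0,|\Omega|)$ such that:
\begin{enumerate}
\item $\cI$ has exactly $2N$ elements, namely potentials $V_1,\dots,V_N$ with $|m(V_j)-m_j|<\eta$ and their mirror images;
\item $(\mathbf A_1)$ and $(\mathbf A_2)$ hold;
\item the second Dirichlet eigenvalue of $-\Delta$ in $\Omega$ is simple, with an odd eigenfunction.
\end{enumerate}
\end{theorem}

We call this eigenfunction $\varphi_2$, with $\|\varphi_2\|_{L^2}=1$ and $\int_{\{x_d>0\}}\varphi_2>0$.

\subsubsection{The bilinear control problem \& the succession of turnpikes}

Let $y_0\in L^\infty(\Omega)$ be non-negative and non-zero. For a control $\cV$ with $\cV(t)\in\cM$ for a.e.\ $t$, let $y_\cV$ solve
\[
\partial_ty-\Delta y=\cV y\ \text{ in }(0,T)\times\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad y(0)=y_0.
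\]
The control problem is
\begin{equation}\tag{$\mathbf P_T$}\label{PT}
\boxed{\max_{\cV}\int_\Omega y_\cV(T,x)\,dx.}
\end{equation}
By \cite[Theorem 2]{MRB}, under $(\mathbf A_1)$--$(\mathbf A_2)$ its solutions $\cV_T^*$ satisfy
\begin{equation}\label{Integral}
\int_0^T\dist_{L^1}(\cV_T^*(t),\cI)^2\,dt\le M,\qquad M\text{ independent of }T.
\end{equation}
Our main result describes these solutions on the domains of Theorem \ref{Th:Static}.

\begin{theorem}\label{Th:Dyn}
In Theorem \ref{Th:Static}, $\Omega$ and $V_0$ can be chosen so that the following holds for some $T_0,C,c>0$. Let $y_0\in L^\infty(\Omega)$ satisfy
\begin{equation}\label{Init}
y_0\ge0,\qquad \int_\Omega y_0\varphi_2\ge\eta\|y_0\|_{L^2}>0.
\end{equation}
Let $T\ge T_0$, and let $\cV_T^*$ be any solution of \eqref{PT}, with state $y$. Then there are times $0=t_0<t_1<\dots<t_N=T$ with $|t_j-\theta_jT|\le\eta T$ such that:
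\begin{enumerate}
\item for $1\le j\le N$ and a.e.\ $t\in(t_{j-1},t_j)$,
\begin{equation}\label{Exp}
\|\cV_T^*(t)-V_j\|_{L^1}+\Big\|\frac{y(t)}{\|y(t)\|_{L^2}}-u_{V_j}\Big\|_{L^2}\le C\big(e^{-c(t-t_{j-1})}+e^{-c(t_j-t)}\big);
\end{equation}
\item for $1\le j\le N-1$ and a.e.\ $t\in(t_j-c,t_j+c)$,
\begin{equation}\label{Lower}
\dist_{L^1}(\cV_T^*(t),\cI)\ge c.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[On the initial data]
The positive part of $\varphi_2$ satisfies \eqref{Init}, and so does every bounded non-negative function close to it in $L^2$. If $\int y_0\varphi_2\le-\eta\|y_0\|_{L^2}$, the theorem holds with the mirror images of the $V_j$. Only data that are almost orthogonal to $\varphi_2$ are left out.
\end{remark}

Three natural improvements of \eqref{Integral} are therefore false under $(\mathbf A_1)$--$(\mathbf A_2)$.

\begin{corollary}\label{Cor}
In the setting of Theorem \ref{Th:Dyn}, fix $y_0$ and choose any solutions $\cV_T^*$.
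\begin{enumerate}
\item There is no function $F$ tending to $0$ at infinity such that $\dist_{L^1}(\cV_T^*(t),\cI)\le F(t)+F(T-t)$ for all large $T$ and a.e.\ $t$.
\item For every measurable weight $F\ge0$ tending to $+\infty$ at infinity,
\[
\int_0^TF\big(\min(t,T-t)\big)\dist_{L^1}(\cV_T^*(t),\cI)^2\,dt\underset{T\to\infty}\longrightarrow+\infty.
\]
\item There is $c'>0$ such that, for large $T$, every measurable $\mathcal W:(0,T)\to\cM$ with fewer than $N$ values satisfies $\int_0^T\|\cV_T^*(t)-\mathcal W(t)\|_{L^1}^2dt\ge c'T$. This applies in particular to static controls.
\end{enumerate}
\end{corollary}

\paragraph{Notational conventions}
\begin{itemize}
\item $\la\cdot,\cdot\ra$ is the $L^2$ product and $\|\cdot\|_p$ is the $L^p$ norm. Functions are extended by zero outside their domain.
\item We choose a small parameter $\delta$, and then a much smaller parameter $\e$. The constant in $O(\delta^p)$ depends only on $d$ and the data \eqref{Data}. Unless otherwise stated, other constants may also depend on $\delta$, but not on $\e$, $T$, $t$, $y_0$ or the control, and $o(1)$ tends to $0$ with $\e$, with the same uniformity.
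\end{itemize}

\section{Proof of Theorem \ref{Th:Static}: a dumbbell with $2N$ optimal potentials}\label{Se:Static}

\subsection{Structure of the proof}
\begin{itemize}
\item \underline{Step 0:} We join two copies of a specially designed chamber by a thin neck.
\item \underline{Step 1:} We adjust $N$ parameters so that $N$ local minima of the eigenvalue have exactly the same value.
\item \underline{Step 2:} We prove regularity and coercivity at these minima.
\item \underline{Step 3:} We expand the optimality system near each of them. This counts the optimal potentials, and it is also the main tool for Theorem \ref{Th:Dyn}.
\end{itemize}

\paragraph{Heuristics for the proof}
When the neck is thin and the potential is comparable to the gap between the first two eigenvalues, the state is essentially a vector of $\R^2$, with one coordinate per chamber. Using $V_j$ for a long time projects this vector on the direction of $u_{V_j}$, up to a growth factor that does not depend on $j$. The criterion rewards the diagonal direction. Since $\cos\alpha\cos\beta>\cos(\alpha+\beta)$ for acute angles, an unbalanced population gains by pausing at every optimal direction between its own and the diagonal. In the same way, inserting a polarising filter between two others lets more light through.

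\subsection{Step 0: Technical preliminaries}

\paragraph{A multi-well profile}
Fix disjoint closed intervals $I_j\subset(0,1)$, centred at $m_j$ and of positive length less than $\eta$. Set
\[
J:=\bigcup_j\big(I_j\cup(-I_j)\big),\qquad k_j:=(\theta_j-\theta_{j-1})^{-1}.
\]
Let $P$ be a smooth even function on $[-1,1]$, constant near $\pm1$, positive except at the points $\pm m_j$, and equal to $\frac12k_j^2(m-m_j)^2$ on $I_j$. Let $2\xi_0>0$ be its minimum outside the interior of $J$. Take smooth even functions $0\le B_j\le1$ with disjoint supports in $(-1,1)$ and $B_j=1$ on $I_j$. Define
\[
P_\xi:=P+\sum_{j=1}^N\xi_jB_j,\qquad \xi\in Q:=[-\xi_0,\xi_0]^N.
\]

\paragraph{The chambers}
Let $D$ be a smooth bounded domain with positive normalised first Dirichlet eigenfunction $\phi$, and let $0<v<|D|$. For $m\in[-1,1]$ put
\[
g(m):=\max\Big\{\int_DV\phi^2:\ 0\le V\le1,\ \int_DV=\tfrac{1+m}2v\Big\}.
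\]
By the bathtub principle the maximiser is the characteristic function of a set $\{\phi^2>l(m)\}$, and $g'=\frac v2l$. If $l(m)$ is a regular value of $\phi^2$, the coarea formula shows that $g$ is smooth near $m$ and that
\begin{equation}\label{Coarea}
-\frac{g'(m)^2}{g''(m)}=\int_{\{\phi^2=l(m)\}}\frac{l(m)^2}{|\nabla\phi^2|}.
\end{equation}

\begin{proposition}\label{Pr:Chamber}
For every small $\delta>0$ there exist constants $v,w>0$, a continuous function $h:Q\to(0,\infty)$ and domains $D_\xi\subset\{|x_d|<2\}$, depending smoothly on $\xi\in Q$, with the following properties. Each $D_\xi$ is a smooth bounded solid of revolution about the $x_d$-axis, homeomorphic to a ball, with first Dirichlet eigenvalue $1$ and $|D_\xi|>v$. The levels $l(m)$, $m\in J$, are regular values of $\phi^2$. Finally,
\begin{equation}\label{Tau}
\tau(m):=w-\frac{g(m)}{h(\xi)}=\exp\big(-\delta m+\delta^3\tilde P_\xi(m)\big),
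\end{equation}
where $\|\tilde P_\xi-P_\xi\|_{\mathcal C^0([-1,1])}+\|\tilde P_\xi-P_\xi\|_{\mathcal C^2(J)}\le\delta$.
\end{proposition}

The proof is in Appendix \ref{Ap:Chamber}. Set $\Theta(m):=\log\big(\tau(m)\tau(-m)\big)$. For small $\delta$, \eqref{Tau} implies
\begin{equation}\label{Theta}
\begin{gathered}
\Theta>0\text{ outside the interior of }J,\qquad \Theta''>0\text{ on }J,\\
\min_{I_j}\Theta\text{ has the strict sign of }\xi_j\text{ when }|\xi_j|=\xi_0.
\end{gathered}
\end{equation}

\paragraph{The dumbbells}
Let $D^+:=D_\xi+3e_d$, and let $D^-$ be its mirror image. Near the axis, the lower boundary of $D^+$ is the graph of a smooth function $\Gamma_\xi(x')>0$. Join the half-spaces $\{|x_d|>1\}$ by a symmetric neck of revolution contained in $\{|x'|<\e\}$, with smooth junctions. The map $(x',x_d)\mapsto(x',\Gamma_\xi(x')x_d)$ turns it into a neck joining $D^+$ to $D^-$. We obtain a smooth symmetric domain $\cO=\cO_{\xi,\e}$, homeomorphic to a ball, which depends smoothly on $\xi$.

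Let $\Lambda_1<\Lambda_2\le\Lambda_3$ be its first Dirichlet eigenvalues. Let $\varphi_1>0$ and $\varphi_2$ be normalised eigenfunctions for $\Lambda_1$ and $\Lambda_2$, and let $\Pi$ be the orthogonal projection on $\{\varphi_1,\varphi_2\}^\perp$. Define
\[
\kappa:=\frac{\Lambda_2-\Lambda_1}{2h(\xi)},\qquad A:=\frac{-\Delta-\Lambda_1}\kappa,
\]
so that $A\varphi_1=0$ and $A\varphi_2=2h(\xi)\varphi_2$. The domain and the volume in our theorems will be
\[
\Omega:=\sqrt\kappa\,\cO,\qquad V_0:=\kappa^{d/2}v.
\]
Under this dilation, $-\Delta$ on $\Omega$ becomes $A+\Lambda_1/\kappa$ on $\cO$, and the additive constant affects neither optimisation problem. We therefore work on $\cO$, where $\cM$ now denotes the class with volume $v$. We write $\mu(V)$ for the first eigenvalue of $A-V$, and
\[
\bar\mu:=\min_\cM\mu,\qquad L_V:=A-V-\bar\mu\ge0.
\]

\begin{lemma}\label{Le:Conv}
Consider $\cO_{\xi_\e,\e}$ along a sequence $\e\to0$ with $\xi_\e\to\xi$. Let $D^\pm$ and $h$ correspond to $\xi$, and let $\phi_\pm$ be the first eigenfunctions of $D^\pm$.
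\begin{enumerate}
\item We have $\Lambda_1,\Lambda_2\to1$ and $\liminf\Lambda_3>1$. Hence $\kappa\to0$, and $A\ge c/\kappa$ on the range of $\Pi$. For small $\e$ the function $\varphi_2$ is odd and, with a suitable choice of its sign,
\[
\varphi_1\to(\phi_++\phi_-)/\sqrt2,\qquad\varphi_2\to(\phi_+-\phi_-)/\sqrt2 .
\]
\item If $V_\e\in\cM$ converges weakly-$*$ to $V$, the first two eigenvalues of $A-V_\e$ converge to those of
\begin{equation}\label{Matrix}
\begin{pmatrix}h-\int V\phi_+^2&-h\\-h&h-\int V\phi_-^2\end{pmatrix}.
\end{equation}
Up to sign, the normalised eigenfunctions converge to $c_+\phi_++c_-\phi_-$, where $(c_+,c_-)$ is the corresponding unit eigenvector.
\end{enumerate}
All these functions converge uniformly in $\R^d$ and in $\mathcal C^1_{loc}(D^+\cup D^-)$.
\end{lemma}

This lemma is proved in Appendix \ref{Ap:Conv}.

\subsection{First step: equalising the minima}

Let $e(m)$ be the lowest eigenvalue of
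\[
\begin{pmatrix}\tau(m)&-1\\-1&\tau(-m)\end{pmatrix}.
\]
It has the sign of $\Theta(m)$. If $m(V)=m$, then $\int V\phi_\pm^2\le g(\pm m)$. The lowest eigenvalue of \eqref{Matrix} is thus at least $h(1-w)+he(m)$, with equality exactly when $V$ is the bathtub maximiser in both chambers. That maximiser is compactly supported in $D^+\cup D^-$, so it is admissible for small $\e$. In the setting of Lemma \ref{Le:Conv} we obtain, for every non-empty closed $I\subset[-1,1]$,
\begin{equation}\label{MinConv}
\min\{\mu(V):\ V\in\cM,\ m(V)\in I\}\longrightarrow h(1-w)+h\min_Ie.
\end{equation}

For fixed $\e$, consider the functions
\[
\mathcal F_j(\xi):=\min\{\mu(V):\ V\in\cM,\ m(V)\in I_j\}-h(\xi)(1-w).
\]
They are continuous on $Q$. Indeed, nearby domains are related by symmetric diffeomorphisms close to the identity in $\mathcal C^1$. After transporting a potential, its mass in each half-space can be restored by a small change in $L^\infty$.

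By \eqref{Theta}, \eqref{MinConv} and the compactness of $Q$, for small $\e$ we have $\pm\mathcal F_j>0$ on the face $\{\xi_j=\pm\xi_0\}$. The Poincar\'e--Miranda theorem states that continuous functions on a cube with these signs have a common zero. Call it $\xi_\e$.

From now on $\cO=\cO_{\xi_\e,\e}$, and $\e\to0$ along a sequence for which $\xi_\e$ converges. The symbols $D^\pm,\phi_\pm,h,g,\tau,\Theta$ refer to the limit. By \eqref{MinConv}, $\min_{I_j}\Theta=0$. By \eqref{Theta}, $\Theta\ge0$, and its only zeros are points $\pm\bar m_j$ with $\bar m_j$ interior to $I_j$. Applying \eqref{MinConv} outside the interior of $J$ gives, for small $\e$:
\begin{equation}\label{Wells}
\begin{gathered}
\bar\mu=h(\xi_\e)(1-w),\qquad\text{every optimal }V\text{ has }m(V)\in J,\\
\text{for each $j$ there is an optimal }V_j\text{ with }m(V_j)\in I_j.
\end{gathered}
\end{equation}

\subsection{Second step: regularity and coercivity}

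Fix $j$ and any choice of $V_j$ as in \eqref{Wells}. Set
\[
\tau_\pm:=\tau(\pm\bar m_j),\qquad\bar a:=\frac{1-\tau_+}{1+\tau_+},\qquad\chi_\pm:=\frac{(\tau')^2}{\tau\tau''}(\pm\bar m_j).
\]
Since $\tau_+\tau_-=1$, we have $\tau_\pm=(1\mp\bar a)/(1\pm\bar a)$. We also put
\[
\gamma:=h(\tau_++\tau_-)=2h\frac{1+\bar a^2}{1-\bar a^2},\qquad\chi:=\frac{2\chi_+\chi_-}{\chi_++\chi_-}.
\]
From \eqref{Tau} and the identity $\tau\tau''/(\tau')^2=1+(\log\tau)''/((\log\tau)')^2$ we get
\begin{equation}\label{Asym}
\bar a=\tfrac12\delta\bar m_j+O(\delta^3),\qquad\chi_+,\ \chi_-,\ \chi=1-\delta k_j^2+O(\delta^2).
\end{equation}

Let $u$ be the first eigenfunction of $L:=L_{V_j}$, normalised by $\la u,\varphi_1\ra=1$, and let $a_j:=\la u,\varphi_2\ra$. By the equality case in Step 1, $V_j$ converges weakly-$*$ to the bathtub maximiser with imbalance $\bar m_j$. In the basis $(\phi_+,\phi_-)$, the limit matrix of $L$ is then $h\left(\begin{smallmatrix}\tau_+&-1\\-1&\tau_-\end{smallmatrix}\right)$, with eigenvalues $0$ and $\gamma$. Lemma \ref{Le:Conv} gives
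\begin{equation}\label{Limits}
\begin{gathered}
u\to\bar u:=\frac{(1+\bar a)\phi_++(1-\bar a)\phi_-}{\sqrt2},\qquad a_j\to\bar a,\\
\int V_j\varphi_1\varphi_2\to\frac{2h\bar a}{1-\bar a^2},\qquad\la L\varphi_2,\varphi_2\ra\to\frac{2h}{1-\bar a^2}.
\end{gathered}
\end{equation}

\paragraph{Regularity}
By the Rayleigh principle, $V_j$ maximises $\int Vu^2$ over $\cM$. So there is a level $\ell$ such that $V_j=1$ on $\{u^2>\ell\}$ and $V_j=0$ on $\{u^2<\ell\}$. Passing to the limit in each chamber shows that $\ell\to\frac12(1\pm\bar a)^2l(\pm\bar m_j)$, for both signs. This limit is a regular value of $\bar u^2$. Consequently, for some $c>0$,
\begin{equation}\label{Reg}
\begin{gathered}
\{|u^2-\ell|\le c\}\text{ lies in a fixed compact subset of }D^+\cup D^-,\\
\text{and }|\nabla u^2|\ge c\text{ on this set.}
\end{gathered}
\end{equation}
Thus $V_j=\mathds 1_{\{u^2>\ell\}}$. The free boundary of an optimal set is real analytic near every point where $\nabla u\ne0$ \cite{CGK}; see also \cite{CK}. Hence $\Sigma:=\{u^2=\ell\}$ is a smooth compact hypersurface.

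Let $\Sigma_\pm:=\Sigma\cap D^\pm$, and let $\varpi$ be the measure with density $\ell^2/|\nabla u^2|$ on $\Sigma$. By \eqref{Coarea} and the $\mathcal C^1$ convergence of $u$,
\begin{equation}\label{Varpi}
\varpi(\Sigma_\pm)\longrightarrow\varpi_\pm:=\frac{(1\pm\bar a)^2}2\,h\tau_\pm\chi_\pm=\frac h2(1-\bar a^2)\chi_\pm.
\end{equation}

\paragraph{Coercivity}
Since $u$ is constant on $\Sigma$, the optimal set is a critical shape of the Lagrangian. Let $(\gamma_i,\psi_i)_{i\ge2}$ be the positive eigenvalues of $L$ with orthonormal eigenfunctions. We use the formula $(\mathbf{D^2L_{E^*}})$ of \cite{MRB} for the second shape derivative, and expand the derivative of the eigenfunction in the basis $(\psi_i)$. Up to the factor $\|u\|_2^{-2}$, the second shape derivative is
\[
\int_\Sigma|\nabla u^2|(\Phi\cdot\nu)^2-2\sum_{i\ge2}\frac1{\gamma_i}\Big(\int_\Sigma u\psi_i\,\Phi\cdot\nu\Big)^2.
\]
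Writing $\Phi\cdot\nu=\ell\zeta/|\nabla u^2|$, this becomes
\begin{equation}\label{Hess}
\int\zeta^2d\varpi-2\sum_{i\ge2}\frac1{\gamma_i}\Big(\int\frac{\psi_i}u\zeta\,d\varpi\Big)^2.
\end{equation}

For $\psi\perp u,\psi_2$, the min-max principle gives $\la L\psi,\psi\ra\ge c\kappa^{-1}\|\psi\|_2^2$. The definition of $A$ then gives $\la L\psi,\psi\ra\ge c\kappa^{-1}\|\psi\|_{H^1}^2$. The trace inequality on $\Sigma$ is uniform in $\e$, by \eqref{Reg} and the $\mathcal C^1$ convergence. By duality, the terms $i\ge3$ of \eqref{Hess} add up to $O(\kappa)\int\zeta^2d\varpi$.

By Lemma \ref{Le:Conv}, $\gamma_2\to\gamma$ and $\psi_2/u\to\pm\tau_\pm(1+\bar a^2)^{-1/2}$ uniformly on $\Sigma_\pm$. By the Cauchy--Schwarz inequality, \eqref{Varpi} and \eqref{Asym}, the term $i=2$ is at most $\int\zeta^2d\varpi$ times
\[
\frac{2(\chi_+\tau_+^2+\chi_-\tau_-^2)}{(\tau_++\tau_-)^2}+o(1)=1-\delta k_j^2+O(\delta^2)+o(1).
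\]
Here we used $(\tau_+-\tau_-)^2=O(\delta^2)$. For small $\delta$, and then small $\e$, \eqref{Hess} is therefore at least $\frac12\delta k_j^2\int\zeta^2d\varpi$. This is the coercivity required at $V_j$.

\subsection{Third step: expansions near an optimal potential}

We keep the notation of Step 2. Set
\[
\|F\|_*:=\|F\|_\infty+\|\nabla F\|_2,\qquad K(t):=(t/\kappa)^{-3/4}e^{-c_0t/\kappa},
\]
where $c_0>0$ is a small constant. Note that $\int_0^\infty K=C\kappa$. The next lemma, proved in Appendix \ref{Ap:Kernel}, says that a source concentrated in a thin layer around $\Sigma$ acts like a small one.

\begin{lemma}\label{Le:Kernel}
If $\varrho>0$ and $|F|\le\varrho+\mathds 1_{\{|u^2-\ell|\le\varrho\}}$ in $\cO$, then
\[
\|F\|_1\le C\varrho,\qquad\|e^{-tA}\Pi F\|_*\le C\varrho K(t).
\]
Moreover, $\|e^{-tA}\Pi F\|_*\le Ce^{-c_0t/\kappa}\|\Pi F\|_*$ for all $F\in H^1_0\cap L^\infty$.
\end{lemma}

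We introduce
\begin{gather*}
G(\rho):=\max_{V\in\cM}\int V\rho,\qquad\mathcal N(V,Y):=VY-\la VY,\varphi_1\ra Y,\\
H(Y,Z):=\frac{G(YZ)-\la(A-\bar\mu)Y,Z\ra}{\la Y,Z\ra},
\end{gather*}
where $\la AY,Z\ra$ is understood as a bilinear form on $H^1_0$. Testing $Lu=0$ against $\varphi_1$ shows that $Au=\mathcal N(V_j,u)$.

Consider $Y,Z\in H^1_0\cap L^\infty$ with $\la Y,\varphi_1\ra=\la Z,\varphi_1\ra=1$, and $V\in\cM$ with $\int VYZ=G(YZ)$. We measure the slow and fast parts of their distance to $u$ by
\begin{equation}\label{nf}
\begin{gathered}
\alpha:=\la Y-u,\varphi_2\ra,\qquad\beta:=\la Z-u,\varphi_2\ra,\qquad n:=|\alpha|+|\beta|,\\
f:=\|\Pi(Y-u)\|_*+\|\Pi(Z-u)\|_*.
\end{gathered}
\end{equation}
Let $R_Y:=\mathcal N(V,Y)-\mathcal N(V_j,u)$, and define $R_Z$ in the same way.

\begin{proposition}\label{Pr:Local}
Assume that $\|Y\|_\infty+\|Z\|_\infty\le C_0$ for a fixed $C_0$. Then
\begin{equation}\label{Lip}
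\|V-V_j\|_1+\|R_Y\|_1\le C(n+f),\qquad\|e^{-tA}\Pi R_Y\|_*\le CK(t)(n+f),
\end{equation}
and likewise for $R_Z$. If in addition $f\le C_0\kappa n$, then, as $\e+n\to0$,
\begin{align}
\la R_Y-R_Z,\varphi_2\ra&=(2h-\gamma)(\alpha-\beta)+o(n),\label{ExpR}\\
H(Y,Z)&=\frac h{2(1-\bar a^4)}\Big((\alpha-\beta)^2-(1-\chi)(\alpha+\beta)^2\Big)+o(n^2).\label{ExpH}
\end{align}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Pr:Local}]
\underline{Proof of \eqref{Lip}:} Let $\varrho:=\|YZ-u^2\|_\infty\le C(n+f)$. There is a level $\ell'$ such that $V=1$ on $\{YZ>\ell'\}$ and $V=0$ on $\{YZ<\ell'\}$. If $\ell'<\ell-\varrho$, the first set contains $\{u^2>\ell'+\varrho\}$, whose measure exceeds $v$. This is impossible, and $\ell'>\ell+\varrho$ is excluded in the same way. Hence $|\ell'-\ell|\le\varrho$, and $V=V_j$ outside $\{|u^2-\ell|\le2\varrho\}$.

Lemma \ref{Le:Kernel} now gives $\|V-V_j\|_1\le C(n+f)$. It follows that $|R_Y|\le C|V-V_j|+C(n+f)$ pointwise, and Lemma \ref{Le:Kernel} gives the other bounds.

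\smallskip
\underline{Proof of \eqref{ExpR}:} We have
\[
\la R_Y,\varphi_2\ra=\la VY,\varphi_2-(a_j+\alpha)\varphi_1\ra-\la V_ju,\varphi_2-a_j\varphi_1\ra .
\]
Insert $Y=u+\alpha\varphi_2+O(f)$ and use \eqref{Lip}. Up to $O(n^2+f)$, this equals
\[
\la(V-V_j)u,\varphi_2-a_j\varphi_1\ra+\alpha\big(\la V_j\varphi_2,\varphi_2-a_j\varphi_1\ra-\la V_ju,\varphi_1\ra\big).
\]
The first term is the same for $Y$ and $Z$, so it cancels in the difference. By \eqref{Limits} and $\varphi_1^2-\varphi_2^2\to0$, the coefficient of $\alpha$ tends to $-4h\bar a^2/(1-\bar a^2)=2h-\gamma$.

\smallskip
\underline{Proof of \eqref{ExpH}:} Since $Lu=0$,
\begin{equation}\label{Split}
H(Y,Z)\la Y,Z\ra=\mathcal B-\la L(Y-u),Z-u\ra,\qquad\mathcal B:=G(YZ)-\int V_jYZ.
\end{equation}
The operator $A$ commutes with $\Pi$, so
\begin{equation}\label{Kin}
\la L(Y-u),Z-u\ra=\alpha\beta\la L\varphi_2,\varphi_2\ra+O\Big(nf+\frac{f^2}\kappa\Big)=\frac{2h\,\alpha\beta}{1-\bar a^2}+o(n^2).
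\end{equation}
For $\mathcal B$ we use the formula $G(\rho)=\min_{s}\{sv+\int(\rho-s)_+\}$. When $\rho=YZ$, the minimum is attained at $s=\ell'$. Thus, for any sufficiently large fixed $C$,
\[
\mathcal B=\min_{|s|\le Cn}\int\Psi\big(u^2-\ell,\ YZ-u^2-\ell s\big),\qquad\Psi(r,p):=(r+p)_+-\mathds 1_{\{r>0\}}(r+p).
\]
The function $\Psi$ is non-negative and $1$-Lipschitz in $p$. It vanishes for $|r|>|p|$, and $\int_\R\Psi(r,p)\,dr=p^2/2$.

The integrand is supported in a layer $\{|u^2-\ell|\le C'n\}$, of measure $O(n)$. On the part of this layer contained in $D^\pm$ we have $\varphi_2/u=\pm1/(1\pm\bar a)+o(1)$, and so
\[
YZ-u^2=(\alpha+\beta)u\varphi_2+O(n^2+f)=\ell s_\pm+o(n),\qquad s_\pm:=\pm\frac{\alpha+\beta}{1\pm\bar a}.
\]
Replacing $YZ-u^2$ by $\ell s_\pm$ therefore changes the integral by $o(n^2)$. The limit \eqref{Varpi} also holds for all levels $\ell+O(n)$, by the $\mathcal C^1$ convergence of $u$. The coarea formula yields
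\begin{align*}
\mathcal B&=\frac12\min_s\sum_\pm\varpi_\pm(s_\pm-s)^2+o(n^2)\\
&=\frac12\frac{\varpi_+\varpi_-}{\varpi_++\varpi_-}(s_+-s_-)^2+o(n^2)=\frac{h\chi(\alpha+\beta)^2}{2(1-\bar a^2)}+o(n^2).
\end{align*}
Insert this and \eqref{Kin} in \eqref{Split}. Since $\la Y,Z\ra\to1+\bar a^2$ and $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$, we obtain \eqref{ExpH}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:Static}]
Suppose that, along a subsequence, there is an optimal $V'\ne V_j$ with $m(V')\in I_j$. Let $u'$ be its eigenfunction, with $\la u',\varphi_1\ra=1$. We apply Proposition \ref{Pr:Local} to $V=V'$ and $Y=Z=u'$. Here $H(Y,Z)=0$ and $\alpha=\beta$. Also $n\to0$, because \eqref{Limits} holds for $u'$ as well.

From $A(u'-u)=R_Y$ we get $\Pi(u'-u)=\int_0^\infty e^{-tA}\Pi R_Y\,dt$. By \eqref{Lip}, $f\le C\kappa(n+f)$, and hence $f\le C\kappa n$. Now \eqref{ExpH} reads $(1-\chi)n^2=o(n^2)$. As $\chi<1$, this forces $n=f=0$ for small $\e$. Then $u'=u$ and $V'=V_j$, a contradiction.

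Together with \eqref{Wells} and symmetry, this proves the first assertion. There are finitely many optimal sets, so Step 2 gives $(\mathbf A_1)$ and $(\mathbf A_2)$. The last assertion is contained in Lemma \ref{Le:Conv}.
\end{proof}

\section{Proof of Theorem \ref{Th:Dyn}}\label{Se:Dyn}

We continue to work on $\cO$; condition \eqref{Init} is invariant under dilations. Let $T\ge1/\kappa$, and let $\cV$ be any optimal control. We first reduce the optimality system to a planar one, with absolute errors $o(1)$. We then show that near each optimal potential the errors are small \emph{relative} to the distance to it. This allows $T$ to tend to infinity with $\e$ fixed.

\subsection{First step: the optimality system}

After multiplication by an exponential factor that does not depend on the control, the state $y$ and the adjoint state $p$ solve
\[
\dot y=-L_{\cV(t)}y,\quad y(0)=y_0,\qquad\dot p=L_{\cV(t)}p,\quad p(T)=1.
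\]
Both are non-negative, and $\la y,p\ra$ is a positive constant. Differentiating the criterion gives $\int_0^T\!\int(\mathcal W-\cV)yp\le0$ for all admissible $\mathcal W$. Localising in time, we get
\begin{equation}\label{PMP}
\int\cV(t)\,y(t)p(t)=G\big(y(t)p(t)\big)\quad\text{for a.e. }t.
\end{equation}

The quantity $H:=H(y(t),p(t))$ is constant on $(0,T)$. Indeed, $y$ and $p$ belong to $H^1_{loc}(0,T;L^2)\cap L^2_{loc}(0,T;H^2\cap H^1_0)$, and $G$ is Lipschitz on $L^1$. So the numerator of $H$ is locally absolutely continuous. By \eqref{PMP}, for a.e.\ $t$ the function $s\mapsto G(yp(s))-\int\cV(t)\,yp(s)$ is minimal at $s=t$. The derivative of the numerator is therefore $-\la L_\cV p,\dot y\ra-\la L_\cV y,\dot p\ra=0$.

We normalise the two states by
\[
Y:=\frac y{\la y,\varphi_1\ra}=\varphi_1+a\varphi_2+\Pi Y,\qquad Z:=\frac p{\la p,\varphi_1\ra}=\varphi_1+b\varphi_2+\Pi Z.
\]
Then $H=H(Y,Z)$ and
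\begin{equation}\label{YZ}
\dot Y=-AY+\mathcal N(\cV,Y),\qquad-\dot Z=-AZ+\mathcal N(\cV,Z).
\end{equation}
To discard two short initial layers, we set $\cT:=[t_-,t_+]:=[\sqrt\kappa,T-\sqrt\kappa]$.

\begin{lemma}\label{Le:Apriori}
We have $a(t_-)\ge\eta-o(1)$, $b(t_+)=o(1)$ and $|H|\le C/T$. On $\cT$,
\begin{equation}\label{Apriori}
\|\Pi Y\|_*+\|\Pi Z\|_*\le C\kappa,\qquad|a|\le1+o(1),\qquad|b|\le1-c,
\end{equation}
and, with $\tilde v(t):=\int\cV(t)\varphi_1\varphi_2$,
\begin{equation}\label{Riccati}
\dot a=-2ha+\tilde v(1-a^2)+o(1),\qquad-\dot b=-2hb+\tilde v(1-b^2)+o(1).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Le:Apriori}]
Since $|\varphi_2|-\varphi_1\to0$ in $L^2$, condition \eqref{Init} gives $\|Y(0)\|_2\le2/\eta$ and $a(0)\ge\eta$. Also $\|Z(T)\|_2\le C$, and $b(T)=0$ because $\varphi_2$ is odd.

As $Y\ge0$, we have $0\le\la\cV Y,\varphi_1\ra\le1$, hence $|\mathcal N(\cV,Y)|\le Y$. We also have $|a|\le1+o(1)\|Y\|_2$, hence $\|Y\|_2\le3+2\|\Pi Y\|_2$. By \eqref{YZ},
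\[
\frac d{dt}\|\Pi Y\|_2\le-\frac c\kappa\|\Pi Y\|_2+\|Y\|_2 .
\]
Therefore $\|Y\|_2\le C$ and $|\dot a|\le C$ on $[0,T]$. This gives the bounds on $a$.

By comparison, $Y(t)\le e^\kappa e^{-\kappa A}Y(t-\kappa)\le C$ for $t\ge\kappa$, since $e^{-\kappa A}=e^{\Delta+\Lambda_1}$ maps $L^2$ to $L^\infty$ with bounded norm. Duhamel's formula and Lemma \ref{Le:Kernel}, with $\varrho$ of order one, give
\[
\|\Pi Y(t)\|_*\le CK(t-\kappa)+C\kappa\le C\kappa\qquad\text{for }t\ge\sqrt\kappa.
\]
The same arguments apply to $Z$ in reversed time. Testing \eqref{YZ} against $\varphi_2$ now gives \eqref{Riccati}. Choose $b_*\in(0,1)$ with $2hb_*>1-b_*^2$. Since $|\tilde v|\le1$ and $b(t_+)=o(1)$, the second equation in \eqref{Riccati} keeps $b$ in $[-b_*,b_*]$. In particular $\la Y,Z\ra\ge c$ on $\cT$.

To bound $H$, we compare with a static control as in \cite{MRB}. With $u$ the eigenfunction of $V_1$, optimality gives
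\[
\la y(T),1\ra=\la y_0,p(0)\ra\ge\la e^{-TL_{V_1}}y_0,1\ra\ge\frac{\la y_0,u\ra}{\|u\|_\infty}\ge c\|y_0\|_2.
\]
The last step uses \eqref{Init} and $u=\varphi_1+\bar a\varphi_2+o(1)$ with $\bar a>0$. Let $Q_y:=\la L_\cV y,y\ra/\|y\|_2^2$, and define $Q_p$ in the same way. We obtain
\[
\int_0^TQ_y=\log\frac{\|y_0\|_2}{\|y(T)\|_2}\le C,\qquad\int_0^TQ_p=\log\frac{\|p(T)\|_2}{\|p(0)\|_2}\le C.
\]
By \eqref{PMP}, $H=-\la L_\cV Y,Z\ra/\la Y,Z\ra$ almost everywhere. Since $L_\cV\ge0$, this gives $|H|\le C\sqrt{Q_yQ_p}$ on $\cT$. Integrating over $\cT$ yields $|H|\le C/T$.
\end{proof}

\subsection{Second step: the planar phase portrait}

On $\cT$ we introduce the continuous functions
\[
z:=\frac{a+b}{1+ab},\qquad q:=2h\frac{a-b}{1+ab}.
\]
They play the roles of a position and a speed, and $|z|\le1+o(1)$. We also define
\[
S(z):=\min_{|m|\le1}\Big(\frac{1+z}2\tau(m)+\frac{1-z}2\tau(-m)\Big),\qquad U(z):=S(z)^2-1+z^2.
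\]
By the arithmetic-geometric mean inequality and $\Theta\ge0$, we have $U\ge0$ on $[-1,1]$. Equality requires $m=\pm\bar m_j$ and $(1+z)\tau(m)=(1-z)\tau(-m)$. So the zeros of $U$ in $[-1,1]$ are exactly the points $\pm\bar z_j$, where, with the value of $\bar a$ attached to $j$,
\[
\bar z_j:=\frac{2\bar a}{1+\bar a^2}=\delta\bar m_j+O(\delta^3).
\]
For small $\delta$ we have $\bar z_1>\dots>\bar z_N>0$.

\begin{lemma}\label{Le:Coarse}
If $\delta$ is small, then on $\cT$
\begin{equation}\label{Coarse}
\dot z=-q+o(1),\qquad q^2=4h^2U(z)+o(1).
\end{equation}
Moreover, $z(t_-)>2\bar z_1$ and $|z(t_+)|<\bar z_N/2$ for small $\e$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Le:Coarse}]
We have
\begin{equation}\label{zdot}
\dot z=\frac{(1-b^2)\dot a+(1-a^2)\dot b}{(1+ab)^2}.
\end{equation}
When \eqref{Riccati} is inserted, the terms in $\tilde v$ cancel and the first relation follows.

By \eqref{Apriori}, $\la AY,Z\ra=2hab+o(1)$ and, uniformly in space,
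\begin{equation}\label{Product}
\frac{YZ}{\la Y,Z\ra}=\frac{1+z}2\phi_+^2+\frac{1-z}2\phi_-^2+o(1).
\end{equation}
Hence $G(YZ)/\la Y,Z\ra=h(w-S(z))+o(1)$. Since $\bar\mu\to h(1-w)$ and $|H|\le C/T\le C\kappa$, the definition of $H$ gives
\begin{equation}\label{Energy}
\frac{1-ab}{1+ab}=S(z)+o(1).
\end{equation}
The square of the left-hand side is $1-z^2+q^2/(4h^2)$. This proves the second relation.

We have $S\le\tau(0)=1+O(\delta^3)$, so \eqref{Energy} gives $ab\ge-O(\delta^3)$ for small $\e$. At time $t_-$ we have $a\ge\eta-o(1)$, and thus $b\ge-O(\delta^3)$. Hence $z(t_-)\ge\eta/3>2\bar z_1$.

At time $t_+$ we have $b=o(1)$, so $S(z)=1+o(1)$. Taking $m=\sqrt\delta\operatorname{sign}z$ in the definition of $S$ gives $S(z)\le1-\delta^{3/2}|z|+O(\delta^3)$. Thus $|z(t_+)|=O(\delta^{3/2})<\bar z_N/2$.
\end{proof}

\subsection{Third step: relative estimates near an optimal potential}

Fix $j$. With the notation of Section \ref{Se:Static}, set $z_j:=2a_j/(1+a_j^2)$, which tends to $\bar z_j$. By \eqref{Asym},
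\begin{equation}\label{Omega}
\omega_j:=\gamma\sqrt{1-\chi}=2h\sqrt\delta\,k_j\,(1+O(\delta)).
\end{equation}

\begin{proposition}\label{Pr:Fine}
Let $r:=\big(q^2+\omega_j^2(z-z_j)^2\big)^{1/2}$. There is $c_j>0$ such that, at times in $\cT$ for which $\e+|z-z_j|$ is small, $r>0$ and
\begin{equation}\label{Fine}
q^2-\omega_j^2(z-z_j)^2=c_jH+o(r^2).
\end{equation}
At almost all such times,
\begin{equation}\label{Fine2}
\dot z=-q+o(r),\qquad\|\cV(t)-V_j\|_1+\|Y-u\|_\infty\le Cr.
\end{equation}
Here $o(\cdot)$ refers to $\e+|z-z_j|\to0$, uniformly in $T$. The same holds for the mirror image of $V_j$, with $-z_j$ in place of $z_j$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Pr:Fine}]
Define $\alpha,\beta,n,f$ on $\cT$ by \eqref{nf}, so that $\alpha=a-a_j$ and $\beta=b-a_j$. The main point is to prove that
\begin{equation}\label{Slave}
n>0\quad\text{and}\quad f\le C\kappa n\qquad\text{on the whole of }\cT.
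\end{equation}

Since $\Pi u=\int_0^\infty e^{-tA}\Pi\mathcal N(V_j,u)\,dt$, we have $\|\Pi u\|_*\le C\kappa$. So $f\le C\kappa$ by \eqref{Apriori}. By \eqref{YZ},
\begin{equation}\label{Diff}
\partial_t(Y-u)=-A(Y-u)+R_Y,\qquad-\partial_t(Z-u)=-A(Z-u)+R_Z.
\end{equation}
We apply Duhamel's formula forward from $t_-$ to the first equation, and backward from $t_+$ to the second. With \eqref{PMP}, \eqref{Lip} and Lemma \ref{Le:Kernel}, we obtain
\begin{gather}
|\dot\alpha|+|\dot\beta|\le C_1(n+f),\label{Slow}\\
f(t)\le C\kappa e^{-c_0\dist(t,\partial\cT)/\kappa}+C\int_\cT K(|t-s|)\,(n+f)(s)\,ds.\label{Fast}
\end{gather}

For a bounded function $F\ge0$ on $\cT$, let $F^\sharp(t):=\sup_{s\in\cT}e^{-3C_1|t-s|}F(s)$. Note that $(F^\sharp)^\sharp=F^\sharp$. By Lemma \ref{Le:Apriori} and \eqref{Asym}, $|\alpha(t_-)|\ge c$ and $|\beta(t_+)|\ge c$. Hence
\[
n^\sharp(t)\ge c\,e^{-3C_1\dist(t,\partial\cT)}>0.
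\]
For small $\e$ we also have $c_0/\kappa\ge3C_1$ and $\int_0^\infty K(t)e^{3C_1t}dt\le C\kappa$. So \eqref{Fast} gives $f\le C\kappa(n^\sharp+f^\sharp)$. Applying $\sharp$ to both sides and absorbing $f^\sharp$, we get $f\le C\kappa n^\sharp$.

It remains to see that $n^\sharp=n$. Suppose that the supremum defining $n^\sharp(t)$ is attained at some $s\ne t$. Then $n^\sharp(s)\le e^{3C_1|t-s|}n^\sharp(t)=n(s)$, so $n(s)=n^\sharp(s)>0$. By continuity, $f\le C\kappa n^\sharp\le n$ near $s$, and \eqref{Slow} gives $|\dot n|\le2C_1n$ there. Moving $s$ slightly towards $t$ then strictly increases $e^{-3C_1|t-s|}n(s)$. This contradiction proves \eqref{Slave}.

Now let $\e+|z-z_j|\to0$. By \eqref{Coarse}, $q\to0$. So $a-b\to0$ and $2b/(1+b^2)\to\bar z_j$. Since $|b|\le1$, it follows that $a,b\to\bar a$, that is, $n\to0$. We may thus use \eqref{ExpR} and \eqref{ExpH}. Testing \eqref{Diff} against $\varphi_2$ gives
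\[
\dot\alpha+\dot\beta=-\gamma(\alpha-\beta)+o(n).
\]
Let $\sigma_0:=(1-\bar a^2)/(1+\bar a^2)^2$. Taylor's formula, \eqref{zdot} and \eqref{Slow} give
\[
z-z_j=\sigma_0(\alpha+\beta)+o(n),\quad q=\sigma_0\gamma(\alpha-\beta)+o(n),\quad\dot z=\sigma_0(\dot\alpha+\dot\beta)+o(n).
\]
In particular $r$ is comparable to $n$, and so $r>0$. Now \eqref{Fine} follows from \eqref{ExpH}, and \eqref{Fine2} follows from the last two displays, \eqref{Lip} and \eqref{Slave}. For the mirror image of $V_j$, the proof is the same with $-\bar a$ in place of $\bar a$.
\end{proof}

\subsection{Fourth step: the switching times}

\begin{proof}[Proof of Theorem \ref{Th:Dyn}]
Fix $\delta$ small. Choose $\varrho>0$ small, and then fix $\e$ small, so that the following hold.
\begin{itemize}
\item The $2N$ windows $\{|z\mp z_j|\le\varrho\}$ are disjoint and contained in $\{\bar z_N/2<|z|<2\bar z_1\}$.
\item In each window Proposition \ref{Pr:Fine} applies, with errors at most $\delta r^2$ in \eqref{Fine} and $\delta r$ in \eqref{Fine2}.
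\item Outside the windows, $|q|\ge c$ and $|\dot z+q|\le|q|/2$. This is possible by \eqref{Coarse}.
\end{itemize}
From here on, constants other than those in $O(\delta)$ may depend on $\varrho$ and $\e$.

\begin{enumerate}
\item \textbf{The Hamiltonian is positive.} By Lemma \ref{Le:Coarse}, $z$ takes the value $z_1$ at some time. At that time $|q|=r>0$, so \eqref{Fine} gives $H>0$. In the window around $z_j$, \eqref{Fine} and \eqref{Fine2} then imply
\begin{equation}\label{ODE}
q^2=(1+O(\delta))\big(c_jH+\omega_j^2(z-z_j)^2\big),\qquad\dot z=-(1+O(\delta))\,q.
\end{equation}
The same holds in the mirror windows. So the continuous function $q$ never vanishes on $\cT$, and $z$ is strictly monotone. By Lemma \ref{Le:Coarse}, $z$ decreases, crosses the windows around $z_1,\dots,z_N$ in this order, and meets no other window. The total time spent outside the windows is at most $C$.

\item \textbf{The time spent in each window.} In the window around $z_j$, put
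\[
\vartheta:=\operatorname{arsinh}\frac{\omega_j(z-z_j)}{\sqrt{c_jH}}.
\]
By \eqref{ODE}, $\dot\vartheta=-(1+O(\delta))\,\omega_j$. Since $0<H\le C/T$, the time spent in this window is
\[
T_j=\frac{2+O(\delta)}{\omega_j}\operatorname{arsinh}\frac{\omega_j\varrho}{\sqrt{c_jH}}=\frac{1+O(\delta)}{\omega_j}\log\frac1H+O(1).
\]
The number $H$ is the same for all $j$, and $\sum_jT_j=T+O(1)$. By \eqref{Omega} and the definition of $k_j$,
\[
\frac{T_j}T=\theta_j-\theta_{j-1}+O(\delta)+O(1/T).
\]
For $1\le j<N$, let $t_j$ be the time at which $z=(z_j+z_{j+1})/2$. If $\delta$ is small in terms of the data \eqref{Data} and $T\ge T_0$, then $|t_j-\theta_jT|\le\eta T$.

\item \textbf{Proof of \eqref{Exp}.} In the window around $z_j$ we have $r\le C\sqrt H(e^\vartheta+e^{-\vartheta})$ and $\dot\vartheta\le-\omega_j/2$. The quantity $\sqrt He^{\vartheta}$ is bounded at the entrance time, and $\sqrt He^{-\vartheta}$ is bounded at the exit time. These times are within $C$ of $t_{j-1}$ and $t_j$ respectively. So \eqref{Fine2} gives \eqref{Exp} inside the window. The other times of $(t_{j-1},t_j)$ are within $C$ of an endpoint, and the left-hand side of \eqref{Exp} is bounded.

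\item \textbf{Proof of \eqref{Lower}.} Since $\tau'<0$ on $J$, the interior point $\pm\bar m_i$ is critical for the function minimised in $S(z)$ for exactly one value of $z$. This value is $\pm\bar z_i$, where that point is a minimiser. For $z$ outside the windows, the value of the function at $\pm\bar m_i$ therefore exceeds $S(z)$ by a positive amount independent of $\e$.

By \eqref{PMP}, \eqref{Product} and the weak-$*$ convergence of the $V_i$, we may assume that $\e$ was chosen so small that
\[
\int(\cV(t)-V^*)\,YZ\ge c
\]
for every optimal potential $V^*$ and a.e.\ $t\in\cT$ with $z(t)$ outside the windows. As $YZ\le C$, we get $\|\cV(t)-V^*\|_1\ge c$ at such times. Since $|\dot z|\le C$, they include an interval of fixed length around each of $t_1,\dots,t_{N-1}$.
\end{enumerate}
Returning from $\cO$ to $\Omega$ only changes the constants.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
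By the condition on $\eta$ in \eqref{Data}, $t_j-t_{j-1}\ge\eta T$ for all $j$. In particular $\min(t_1,T-t_1)\ge\eta T$, so the first two assertions follow from \eqref{Lower}.

For the third, let $2\beta:=\min_{i\ne j}\|V_i-V_j\|_{L^1}$. As $\mathcal W$ takes fewer than $N$ values, some $V_j$ is at distance at least $\beta$ from all of them. By \eqref{Exp}, $\cV_T^*(t)$ is within $\beta/2$ of this $V_j$ on a set of times of measure at least $\eta T-C$.
\end{proof}

\section{Conclusion}

Under $(\mathbf A_1)$--$(\mathbf A_2)$, estimate \eqref{Integral} bounds the total duration of the transients of an optimal control. Our example shows that these assumptions give no control on their position, and no bound on their number that is independent of the domain. The construction needs several potentials with exactly the same eigenvalue, which we obtain by tuning the domain. It makes no claim about generic domains, convex domains, or domains with a unique optimal potential.

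\appendix
\section{Proof of technical results}

\subsection{Proof of Proposition \ref{Pr:Chamber}}\label{Ap:Chamber}

\begin{proof}
Extend $P_\xi$ to $[1,\infty)$ by its constant value. Let $\tau_0(m):=\exp(-\delta m+\delta^3P_\xi(m))$ and $w:=\tau_0(-1)$, which does not depend on $\xi$. All choices below are uniform in $\xi\in Q$.

\smallskip
\underline{An Abel equation:} For $m\ge-1$ let
\[
s(m):=-\log\frac{\tau_0'(m)}{\tau_0'(-1)}=\delta(1+m)-\delta^3\big(P_\xi(m)-P(1)\big)-\log\big(1-\delta^2P_\xi'(m)\big).
\]
Then $s'=\delta+O(\delta^2)$ and $s''=O(\delta^2)$. Define $M$ on $[0,\infty)$ by $M(s(m)):=\delta(1+m)$. We have $M(s)=s$ near $0$ and for $s\ge2\delta$, and $M''=-\delta s''/(s')^3$ is bounded independently of $\delta$.

Consider the kernels $\mathcal K(s):=(e^s-1)^{-1/2}$ and $\mathcal K^*(s):=(1-e^{-s})^{-1/2}$. Their convolution on $(0,\infty)$ is
\[
(\mathcal K*\mathcal K^*)(s)=\int_1^{e^s}\frac{dr}{\sqrt{(e^s-r)(r-1)}}=\pi.
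\]
Set $\mathfrak n:=\mathcal K^**M'$. Then $\mathfrak n'=\mathcal K^*+\mathcal K^**M''\ge1-O(\delta^{1/2})>0$. So there is a radially decreasing function $F:\R^{d-1}\to(0,1]$ with
\[
|\{F^2>e^{-s}\}|=\mathfrak n(s)\qquad\text{for all }s\ge0.
\]
For $X\ne0$, $F(X)$ is smooth in $(X,\xi)$ and $\nabla F\ne0$. Near $s=0$ we have $\mathfrak n(s)=2\operatorname{arcosh}e^{s/2}$. Hence $F(X)=1/\cosh(c_d|X|^{d-1})$ near the origin, for a dimensional constant $c_d$. Thus $F$ is a smooth function of $(|X|^2,\xi)$.

Let $\phi_0(X,x_d):=F(X)\cos x_d$ for $|x_d|<\pi/2$. By Fubini's theorem and the substitution $r=-2\log\cos x_d$,
\[
|\{\phi_0^2>e^{-s}\}|=(\mathcal K*\mathfrak n)(s)=\pi M(s).
\]
The superlevel set of $\phi_0^2$ of volume $\pi\delta(1+m)$ is therefore $\{\phi_0^2>e^{-s(m)}\}$. Since $\tau_0'(-1)=-\delta w$, the integral of $\phi_0^2$ over this set is
\begin{equation}\label{Model}
\pi\delta\int_{-1}^me^{-s(r)}dr=\frac\pi w\big(w-\tau_0(m)\big).
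\end{equation}
For $m\le1$, only values $\phi_0^2\ge e^{-2\delta}$ are involved.

\smallskip
\underline{An exact eigenfunction:} Choose $R$ such that $F<1/2$ for $|X|\ge R/2$. Let $\psi$ be smooth and non-increasing on $[0,R]$, equal to $1$ on $[0,R/2]$ and positive on $[0,R)$, with $\psi(R)=0$ and $\psi'(R)=-1$. We replace $F$ by $\psi(|X|)F$. This does not affect \eqref{Model} for $m\le1$. If $\psi''(R)$ is large, then $\Delta F>0$ on $\{|X|=R\}$.

The quotient $F/(R^2-|X|^2)$ is a smooth positive function of $(|X|^2,\xi)\in[0,R^2]\times Q$. Approximate it in $\mathcal C^2$ by a polynomial. We obtain a polynomial $\tilde F$ in $(|X|^2,\xi)$, as close as we wish to $F$ in $\mathcal C^2$. It is positive for $|X|<R$, vanishes to first order on $\{|X|=R\}$, and satisfies $\Delta\tilde F>0$ there. For $\sigma>0$ set
\[
\phi_\sigma:=\cos\big(x_d\sqrt{1+\sigma^2\Delta_X}\big)\tilde F=\tilde F\cos x_d-\frac{\sigma^2}2(\Delta\tilde F)\,x_d\sin x_d+O(\sigma^4).
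\]
The operator is defined by its Taylor series in $\sigma^2\Delta_X$, which terminates on polynomials. Thus $(\sigma^2\Delta_X+\partial_d^2+1)\phi_\sigma=0$ exactly.

In a plane containing the axis, $\tilde F\cos x_d$ is positive in the rectangle $(-R,R)\times(-\frac\pi2,\frac\pi2)$. It vanishes with non-zero gradient on the open sides, and it has a non-degenerate saddle at each corner. For small $\sigma$ these saddles persist, with critical value
\[
-\frac\pi4\sigma^2\Delta\tilde F\big|_{|X|=R}+O(\sigma^4)<0.
\]
By the Morse lemma with parameters, near each corner the set $\{\phi_\sigma>0\}$ consists of two separate pieces, each bounded by a smooth arc. Along the sides we use the implicit function theorem. It follows that the planar component of $\{\phi_\sigma>0\}$ containing the origin is bounded by a single smooth closed curve. This curve is close to the boundary of the rectangle, and $\nabla\phi_\sigma\ne0$ on it.

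The corresponding component $\tilde D_\xi\subset\R^d$ is therefore a smooth solid of revolution, homeomorphic to a ball, which depends smoothly on $\xi$. Define
\[
D_\xi:=\{x:(\sigma x',x_d)\in\tilde D_\xi\},\qquad v:=2\pi\delta\sigma^{1-d},\qquad h(\xi):=\frac\pi w\Big(\int_{\tilde D_\xi}\phi_\sigma^2\Big)^{-1}.
\]
The function $\phi_\sigma(\sigma x',x_d)$ is a positive Dirichlet eigenfunction of $D_\xi$ with eigenvalue $1$, so it is the first one.

\smallskip
\underline{Conclusion:} With these definitions, $\frac\pi w\,g(m)/h(\xi)$ is the integral of $\phi_\sigma^2$ over its superlevel set of volume $\pi\delta(1+m)$ in $\tilde D_\xi$. By choosing first $\tilde F$ and then $\sigma$, we make $\phi_\sigma$ as close as we wish to $\phi_0$ in $\mathcal C^2$ on the cylinder, and uniformly small on the rest of $\tilde D_\xi$. By \eqref{Model}, $\tau$ is then uniformly close to $\tau_0$.

For $m$ in a neighbourhood of $J$, the levels $e^{-s(m)}$ stay in a compact set of regular values of $\phi_0^2$. Nearby levels are thus regular for $\phi_\sigma^2$. By the coarea formula, the two distribution functions are $\mathcal C^1$-close there, with non-zero derivatives. So $\tau$ is close to $\tau_0$ in $\mathcal C^2(J)$. This gives \eqref{Tau} with the stated accuracy.
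\end{proof}

\subsection{Proof of Lemma \ref{Le:Conv}}\label{Ap:Conv}

\begin{proof}
Every compact subset of $D^+\cup D^-$ is eventually contained in $\cO$. Conversely, a weak $H^1(\R^d)$ limit of functions of $H^1_0(\cO)$ vanishes a.e.\ outside $D^+\cup D^-$. As this set is smooth, the limit belongs to $H^1_0(D^+\cup D^-)$. By Rellich's theorem and the min-max principle, the eigenvalues of $\cO$ converge to those of $D^+\cup D^-$. The normalised eigenfunctions converge in $L^2$, along subsequences, to eigenfunctions.

The eigenvalue $1$ of $D^+\cup D^-$ is double. The limit of $\varphi_1$ is determined because $\varphi_1$ is even and positive, and that of $\varphi_2$ follows by orthogonality. Since $\Lambda_2$ is simple, $\varphi_2$ is even or odd, and its limit shows that it is odd.

The first two eigenvalues of $A-V_\e$ lie in $[-1,2h(\xi_\e)]$. Their normalised eigenfunctions $\psi$ thus satisfy $\la A\psi,\psi\ra\le C$, and so $\|\Pi\psi\|_2^2\le C\kappa$. Testing the equation against $\varphi_1$ and $\varphi_2$ shows that subsequential limits form an orthonormal eigenbasis of \eqref{Matrix}. That matrix has distinct eigenvalues, so the limits are determined up to sign.

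Each of the functions $\psi$ above, including $\varphi_1$ and $\varphi_2$, solves $-\Delta\psi=W\psi$ with $|W|\le C$. Hence $|\psi|\le e^{Cs}e^{s\Delta_{\R^d}}|\psi|$ for all $s>0$. So $\psi$ is uniformly bounded, and interior estimates give convergence in $\mathcal C^1_{loc}(D^+\cup D^-)$ to its limit $\bar\psi$. For fixed $s$, the right-hand side converges uniformly to $e^{Cs}e^{s\Delta_{\R^d}}|\bar\psi|$. This function is uniformly close to $|\bar\psi|$ for small $s$. Therefore $\psi$ is uniformly small outside a large compact subset of $D^+\cup D^-$, and the convergence is uniform.
\end{proof}

\subsection{Proof of Lemma \ref{Le:Kernel}}\label{Ap:Kernel}

\begin{proof}
Put $s=t/\kappa$, so that $e^{-tA}=\mathcal S(s):=e^{s(\Delta+\Lambda_1)}$. For $s\le1$, the kernel of $\mathcal S(s)$ is at most $C$ times the Gaussian kernel of $\R^d$. By the spectral theorem, also $\|\nabla\mathcal S(s)F\|_2\le Cs^{-1/2}\|F\|_2$ and $\|\nabla\mathcal S(s)F\|_2\le C\|\nabla F\|_2$. Combining these smoothing properties with the spectral gap gives
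\begin{equation}\label{Long}
\|\mathcal S(s)\Pi F\|_*\le Ce^{-cs}\|F\|_1\qquad\text{for }s\ge1.
\end{equation}
The last assertion of the lemma follows.

By \eqref{Reg} and the $\mathcal C^1$ convergence of $u$, for small $\varrho$ the layer $\{|u^2-\ell|\le\varrho\}$ is covered by a bounded number of cubes, on each of which some partial derivative of $u^2$ is bounded away from $0$. Within such a cube, lines in the corresponding direction meet the layer in sets of length at most $C\varrho$. Integrating first along these lines gives, for $s\le1$,
\[
\|F\|_1\le C\varrho,\qquad\|\mathcal S(s)F\|_\infty\le C\varrho s^{-1/2}.
\]
When $\varrho$ is not small, these bounds follow from $\|F\|_\infty\le C\varrho$. By interpolation $\|\mathcal S(s/2)F\|_2\le C\varrho s^{-1/4}$, and hence $\|\nabla\mathcal S(s)F\|_2\le C\varrho s^{-3/4}$. Finally $\|\mathcal S(s)(1-\Pi)F\|_*\le C\|F\|_1$. Together with \eqref{Long}, this proves the lemma.
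\end{proof}

\end{document}
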